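\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Minimax Regret of Impulse Dividend and Capital Injection Strategies for an Unknown Spectrally Negative L\'{e}vy Risk Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax regret of impulse dividend and capital injection strategies}
\institute{}
\maketitle

\begin{abstract}
An insurer pays a fixed cost $c>0$ for each dividend, is bailed out at unit cost $\phi>1$, and discounts at rate $q>0$. If its reserve is a known spectrally negative L\'{e}vy process with finite mean, a two-threshold strategy is optimal. We determine how much is lost when the process is not known. Thresholds computed from a wrong model of the same kind, with the correct Gaussian coefficient and at stop-loss distance $\varepsilon$, lose at most a constant times $\min\{\varepsilon/q,\varepsilon^{2}/(q^{2}c)\}$ at zero initial reserve. The constant depends on $\phi$ alone, and no strategy has a better worst-case order. If the process has variance at most $s^{2}$ per unit time and has been observed continuously for a time $T\geq\max\{1/q,c^{2}/s^{2}\}$, the minimax regret at zero initial reserve is $\min\{s/(q\sqrt{T}),s^{2}/(q^{2}cT)\}$, again up to factors depending on $\phi$ alone. Thus a fixed cost produces the fast rate $1/T$ with no margin or smoothness condition. For positive initial reserve the quadratic bounds carry a weight, which we show to be necessary up to a squared logarithm. The fast rate can fail if upward jumps are allowed.
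\end{abstract}

\section{Introduction}\label{sec:1}

The subject of this paper is the \emph{impulse dividend and capital injection} (IDCI) problem for an insurer that does not know its risk process exactly. The reserve is a \emph{spectrally negative L\'{e}vy} (SNL) process with finite mean. Each dividend costs a fixed amount $c>0$, each deficit must be covered at unit cost $\phi>1$, and cash flows are discounted at rate $q>0$. We ask how much of the optimal value is lost when the strategy is chosen from an approximate model or from data, and how small any method can make this loss.

For a known model the problem is solved. Without the fixed cost, \cite{APP07} proved that reflection at zero and at an upper barrier is optimal. With the fixed cost, Wang, Wang and Wu \cite{WWW18} and, independently, Junca, Moreno-Franco and P\'{e}rez \cite{JMP19} proved, under mild regularity of the scale function, that one should reflect at zero and pay the reserve down to a level $z_{1}$ whenever it reaches a level $z_{2}$. The pair $(z_{1},z_{2})$ maximizes an explicit function $\xi$. In \cite{WWW18}, a second derivative of $\xi$ is expressed through a drawdown time (Lemma 3.2 there), and the Hessian of $\xi$ is checked to be non-degenerate in one Brownian example (Section 5 there). This suggests asking how flat the maximum of $\xi$ can be over the whole SNL class, since that governs the price of model error.

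Less is known for an unknown model. For barrier strategies stopped at ruin, \cite{GSS08} compared moment approximations of the optimal barrier numerically, and \cite{SS23} constructed a consistent estimator. Data-driven impulse and singular control with long-run average criteria were developed in \cite{CS23} and \cite{CST24}. The closest results that we know concern two other problems. For optimal stopping of a diffusion observed for a time $T$, \cite{CDS23} proved that the minimax regret has order $T^{-1/2}$, and obtained faster rates by assuming a margin condition on the criterion. For the newsvendor problem with $n$ observations the rate is $n^{-1/2}$ in general, and $1/n$ under a local condition on the demand law; see \cite{CM24}. In both cases the fast rate rests on a hypothesis about the unknown model near its unknown optimum.

We show that in the IDCI problem the fixed cost takes the place of such a hypothesis, and we find the exact order of its effect. In (i) and (ii) the initial reserve is zero, and the constants depend on $\phi$ only.
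\begin{enumerate}[(i)]
\item Let two SNL processes with finite means have the same Gaussian coefficient and be at stop-loss distance $\varepsilon$, in the sense of \eqref{dist}. The optimal pair of one loses at most a constant times
$$\min\Big\{\frac{\varepsilon}{q},\frac{\varepsilon^{2}}{q^{2}c}\Big\}$$
in the other (Theorem \ref{thm:stab}). For all $\varepsilon,c>0$ there are two Cram\'{e}r--Lundberg processes within distance $\varepsilon$ such that every strategy loses this order in one of them (Theorem \ref{thm:robust}).
\item Over all SNL processes with variance at most $s^{2}$ per unit time, observed continuously for a time $T\geq\max\{1/q,c^{2}/s^{2}\}$, the minimax regret has order
$$\min\Big\{\frac{s}{q\sqrt{T}},\frac{s^{2}}{q^{2}cT}\Big\}$$
(Theorem \ref{thm:minimax}). A plug-in rule without tuning parameters attains it. The lower bound covers all admissible strategies, including those that go on learning while they operate.
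\item At initial reserve $x$ the quadratic upper bounds hold with the additional weight $Z^{(q)}(x\wedge z_{2})$. For large $x$ this weight is necessary up to the square of its logarithm (Proposition \ref{ex:weight}). With upward jumps the regret can be of order at least $T^{-1/2}$ for fixed $c$, already for scaled Poisson processes (Proposition \ref{ex:up}).
\end{enumerate}

Several ingredients are borrowed. The description of the optimal pair by a level set is in \cite{JMP19}, and goes back to inventory theory \cite{Z92}, where the insensitivity of the cost to the order quantity is also studied. Our comparison of scale functions is a resolvent identity, which for a change of drift appears in \cite{KL10}. The statistical lower bounds use Le Cam's two-point method \cite{T09}. The main new steps are Lemmas \ref{lem:nested} and \ref{lem:curv}, which together remove all dependence on the process from the constant, and the construction in Proposition \ref{prop:two}.

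Section \ref{sec:2} sets up the problem. Section \ref{sec:3} bounds the loss of a $(z_{1},z_{2})$ strategy computed from a wrong model. Section \ref{sec:4} proves the lower bounds and identifies the minimax regret. Section \ref{sec:5} contains the two examples in (iii).

\section{Formulation of the problem}\label{sec:2}

Let $\mathcal{L}$ be the class of SNL processes with finite mean that are not the negative of a subordinator. Positive linear drifts are included. The Laplace exponent of $X\in\mathcal{L}$ is
$$
\psi(\theta)=\mu\theta+\frac{1}{2}\sigma^{2}\theta^{2}+\int_{(0,\infty)}(\ee^{-\theta z}-1+\theta z)\,\upsilon(\dd z),
$$
where $\mu=\psi'(0+)$ and $\upsilon$ is the L\'{e}vy measure of the claims. Let $\mathcal{L}_{s}$ be the subclass on which the variance $\sigma^{2}+\int z^{2}\upsilon(\dd z)$ is at most $s^{2}$.

Strategies are as in \cite{WWW18}. The cumulative dividend $D$ is an adapted, non-decreasing, left-continuous step process, with jump times $\tau_{1}<\tau_{2}<\cdots$ that do not accumulate. The cumulative injection $R$ is adapted, non-decreasing and c\`{a}dl\`{a}g. Both start at $0$. The pair is \emph{admissible} if $U=X-D+R\geq0$ and $\int_{0}^{\infty}\ee^{-qt}\dd R(t)<\infty$ almost surely. Its value is
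$$
V_{(D,R)}(x)=\Ex_{x}\Big(\sum_{n}\ee^{-q\tau_{n}}\big(D(\tau_{n}+)-D(\tau_{n})-c\big)-\phi\int_{0}^{\infty}\ee^{-qt}\dd R(t)\Big),
$$
and $V(x)$ is the supremum over admissible pairs. Since $U\geq0$, we have $\int\ee^{-qt}\dd D\leq\int\ee^{-qt}\dd R+\int q\ee^{-qt}X(t)\dd t$. So either the value is $-\infty$, or the discounted dividends, fixed costs and injections are all integrable.

For $0\leq a<b$, the $(a,b)$ strategy reflects the reserve at $0$ and pays it down to $a$ whenever it is at least $b$. Its value is denoted by $V_{a}^{b}$. Throughout,
$$\omega=\frac{\phi}{\phi-1},\qquad L=1+\ln\omega.$$

To measure model error, put
$$\Lambda(y)=\mu+\int_{(0,\infty)}(z-y)^{+}\upsilon(\dd z),\quad y>0.$$
This is the mean growth rate of the reserve when each claim is capped at $y$. For $X,\widetilde{X}\in\mathcal{L}$ with the same $\sigma$, the \emph{stop-loss distance} is
\begin{equation}\label{dist}
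\dist(X,\widetilde{X})=\sup_{y>0}|\Lambda(y)-\widetilde{\Lambda}(y)|.
\end{equation}
A tilde always marks an object computed from $\widetilde{X}$. By Fubini's theorem,
\begin{equation}\label{psiLambda}
\psi(\theta)=\frac{1}{2}\sigma^{2}\theta^{2}+\theta^{2}\int_{0}^{\infty}\ee^{-\theta y}\Lambda(y)\dd y,\quad\theta>0.
\end{equation}

In the statistical problem the insurer knows $q,c,\phi$ and holds a \emph{record} $\{X^{\circ}(t);0\leq t\leq T\}$ of an independent copy of $X$ started at $0$. A \emph{learning rule} $\pi$ assigns to the record, measurably and possibly with independent randomization, an admissible strategy $(D^{\pi},R^{\pi})$. This strategy is a non-anticipative functional of the path of $X$, so it may use everything observed during operation. The \emph{regret} and the \emph{minimax regret} are
$$
\mathcal{R}_{T}(\pi,X;x)=\Ex\big[V(x)-V_{(D^{\pi},R^{\pi})}(x)\big],\qquad
\mathcal{R}_{T}^{*}(s)=\inf_{\pi}\sup_{X\in\mathcal{L}_{s}}\mathcal{R}_{T}(\pi,X;0).
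$$

We write $W=W^{(q)}$ for the scale function. It vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$, where $\Phi$ is the positive root of $\psi=q$. Set $Z(x)=Z^{(q)}(x)=1+q\int_{0}^{x}W(y)\dd y$ and $\overline{Z}(x)=\int_{0}^{x}Z(y)\dd y$. We use two standard facts \cite[Chapter 8]{K14}. First, the excursion representation of $\ee^{-\Phi x}W(x)$ shows that
\begin{equation}\label{logconc}
\ln W\text{ is concave on }(0,\infty),\text{ with slope at least }\Phi.
\end{equation}
Second, the first passage time $\tau_{0}^{-}$ of $X$ below $0$ satisfies
\begin{equation}\label{ruin}
\Ex_{x}\big(\ee^{-q\tau_{0}^{-}}\big)=Z(x)-\frac{q}{\Phi}W(x),\quad x\geq0.
\end{equation}
In particular $qW\leq\Phi Z$ and $Z(x)\leq\ee^{\Phi x}$.

\section{The $(z_{1},z_{2})$ strategy under a misspecified model}\label{sec:3}

For $\kappa\in\mathbb{R}$ define
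$$
v_{\kappa}=\kappa Z+\phi\overline{Z},\qquad u_{\kappa}=v_{\kappa}'=\phi Z+\kappa qW,\qquad G=\frac{1-\phi Z}{qW},
$$
with $G(0)=-\infty$ if $W(0)=0$. Then $G<0$ and $1-u_{\kappa}=qW\,(G-\kappa)$ on $(0,\infty)$. By Proposition 3.1 of \cite{WWW18}, which is elementary for a linear drift,
\begin{equation}\label{value}
V_{a}^{b}(x)=v_{\xi(a,b)}(x\wedge b)+(x-b)^{+}+\frac{\phi\mu}{q},\quad x\geq0,\ a+c\leq b,
\end{equation}
where
\begin{equation}\label{xi}
\xi(a,b)=\frac{b-a-c-\phi\big(\overline{Z}(b)-\overline{Z}(a)\big)}{Z(b)-Z(a)}=\frac{\int_{a}^{b}G\,\dd Z-c}{Z(b)-Z(a)}.
\end{equation}

The first lemma collects the shape properties on which our estimates depend.

\begin{lem}\label{lem:shape}
Let $X\in\mathcal{L}$.
\begin{enumerate}[(i)]
\item For each $t\geq0$, the function $x\mapsto W(x-t)/Z(x)$ is non-decreasing on $[0,\infty)$.
\item For $\kappa<0$, $1-u_{\kappa}(x)$ is a concave function of $\zeta=Z(x)\in[1,\infty)$.
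\item $G$ is quasi-concave.
\end{enumerate}
\end{lem}

\begin{proof}\quad
For $x>t$, the right logarithmic derivative of $W(x-t)$ is at least $\Phi$, and that of $Z(x)$ is at most $\Phi$. This gives (i). The right derivative of $qW$ with respect to $Z$ is $W'_{+}/W$, which is non-increasing by \eqref{logconc}. This gives (ii). The set $\{G\geq\kappa\}$ is empty for $\kappa\geq0$ and is the interval $\{1-u_{\kappa}\geq0\}$ for $\kappa<0$, which gives (iii).
\qed
\end{proof}

The next result restates the solution of \cite{WWW18} and \cite{JMP19}. An empirical L\'{e}vy measure may have infinitely many atoms, so we need it without their regularity assumptions.

\begin{prop}\label{prop:opt}
Let $X\in\mathcal{L}$ and $\Gamma(\kappa)=\int_{0}^{\infty}(1-u_{\kappa}(x))^{+}\dd x$. The equation $\Gamma(\xi^{*})=c$ has a unique solution, and $-\phi/\Phi<\xi^{*}<0$. The function $u=u_{\xi^{*}}$ is non-negative, and $\{u<1\}$ is a bounded interval with end points $z_{1}<z_{2}$. Moreover, $u>1$ outside $[z_{1},z_{2}]$, $u(z_{2})=1$, and $u(z_{1})=1$ unless $z_{1}=0$. The pair $(z_{1},z_{2})$ is the unique maximizer of $\xi$, the maximum is $\xi^{*}$, and $V=V_{z_{1}}^{z_{2}}$.
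\end{prop}

\begin{proof}\quad
By \eqref{ruin},
\begin{equation}\label{urep}
u_{\kappa}(x)=\phi\,\Ex_{x}\big(\ee^{-q\tau_{0}^{-}}\big)+(\kappa+\phi/\Phi)\,qW(x).
\end{equation}
As $x\to\infty$, the first term tends to $0$ and $W$ tends to $\infty$. Hence $\Gamma=\infty$ on $(-\infty,-\phi/\Phi]$. To the right of this half-line, $\Gamma$ is finite and continuous, starts from $\infty$, and decreases strictly while it is positive. Since $\Gamma(0)=0$, the claims on $\xi^{*}$ follow. Those on $u$ follow from \eqref{urep} and Lemma \ref{lem:shape}(ii). Note that $u\geq0$ gives $z_{2}-z_{1}\geq c$. By \eqref{xi},
\begin{equation}\label{gap}
\big(\xi^{*}-\xi(a,b)\big)\big(Z(b)-Z(a)\big)=c-\int_{a}^{b}(1-u(x))\dd x.
\end{equation}
The right-hand side is non-negative and vanishes only at $(z_{1},z_{2})$.

If $X$ has unbounded variation, the optimality of the maximizer of $\xi$ is Theorem 4.10 of \cite{JMP19}; see also Theorem 4.8 of \cite{WWW18}. Let $X$ have bounded variation, and put $X^{\delta}=X+\delta B$ with an independent Brownian motion $B$. Both $X$ and $B$ are adapted to the filtration of $X^{\delta}$. If $(D,R)$ is admissible for $X$, then adding $\delta\sup_{r\leq t}(-B(r))$ to $R(t)$ makes it admissible for $X^{\delta}$. Therefore $V\leq V^{\delta}+\phi\delta/\sqrt{2q}$, and it suffices to prove that $V^{\delta}\to V_{z_{1}}^{z_{2}}$ as $\delta\downarrow0$.

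The continuity theorem for Laplace transforms gives $W^{\delta}\to W$ on $(0,\infty)$. So $G^{\delta}\to G$ there, and $Z^{\delta}$ and $\overline{Z}^{\delta}$ converge locally uniformly. Fix $z_{1}<y<z_{2}<y'$, so that $G(y)>\xi^{*}>G(y')$. We also have $G^{\delta}(z_{2}^{\delta})=\max\xi^{\delta}\geq\xi^{\delta}(z_{1},z_{2})\to\xi^{*}$. Quasi-concavity of $G^{\delta}$ then forces $z_{2}^{\delta}<y'$ for small $\delta$. On the compact set $\{0\leq a,\ a+c\leq b\leq y'\}$ we have $\xi^{\delta}\to\xi$ uniformly. Hence $(z_{1}^{\delta},z_{2}^{\delta})\to(z_{1},z_{2})$, and \eqref{value} gives the claim.
\qed
\end{proof}

For the rest of this section, $X,\widetilde{X}\in\mathcal{L}$ have the same $\sigma$, and
$$
\varepsilon=\dist(X,\widetilde{X})<\infty,\qquad\eta=\frac{(\phi+1)\varepsilon}{q},\qquad(a,b)=(\widetilde{z}_{1},\widetilde{z}_{2}),\qquad\kappa=\widetilde{\xi}^{*}.
$$
For $x\in[0,b]$ let
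$$J(x)=\{t\in\mathbb{R};\ |v_{t}(x)-\widetilde{v}_{\kappa}(x)|\leq\eta\}.$$
This is an interval of length $2\eta/Z(x)$. The following lemma says that $(a,b)$ nearly satisfies the first-order conditions of the true model.

\begin{lem}\label{lem:nested}
If $0\leq x\leq y\leq b$, then $J(y)\subseteq J(x)$. Both $\xi(a,b)$ and $G(b)$ belong to $J(b)$. If $a>0$, then $G(a)\in J(a)$. If $a=0$, then $G(0)\geq\min J(0)$, and in particular $W(0)>0$.
\end{lem}

\begin{proof}\quad
Let $e=v_{\kappa}-\widetilde{v}_{\kappa}$. For large $\theta$, the Laplace transform of $e$ is
$$
\frac{q(\phi+\kappa\theta)}{\theta^{2}}\Big(\frac{1}{\psi(\theta)-q}-\frac{1}{\widetilde{\psi}(\theta)-q}\Big)
=\frac{1}{\psi(\theta)-q}\cdot\frac{\widetilde{\psi}(\theta)-\psi(\theta)}{\theta^{2}}\cdot\frac{q(\phi+\kappa\theta)}{\widetilde{\psi}(\theta)-q}.
$$
By \eqref{psiLambda}, the middle factor is the transform of $\widetilde{\Lambda}-\Lambda$. The last factor is the transform of the signed measure $\dd\widetilde{u}_{\kappa}$ on $[0,\infty)$, with $\widetilde{u}_{\kappa}(0-)=\phi$. Thus
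$$
e(x)=\int_{0}^{x}W(x-t)k(t)\dd t,\qquad k(t)=\int_{[0,t)}(\widetilde{\Lambda}-\Lambda)(t-y)\,\dd\widetilde{u}_{\kappa}(y).
$$
By Lemma \ref{lem:shape}(ii), $\widetilde{u}_{\kappa}$ first decreases from $\phi$ and then increases. It is non-negative and equals $1$ at $b$. So its total variation up to $b$ is at most $\phi+1$, and $|k|\leq q\eta$ on $[0,b]$. By Lemma \ref{lem:shape}(i), both functions
$$
\frac{\eta(Z(x)-1)\pm e(x)}{Z(x)}=\int_{0}^{b}\frac{W(x-t)}{Z(x)}\big(q\eta\pm k(t)\big)\dd t
$$
are non-decreasing on $[0,b]$. Hence $l_{-}=(-\eta-e)/Z$ is non-decreasing and $l_{+}=(\eta-e)/Z$ is non-increasing. Since $J=[\kappa+l_{-},\kappa+l_{+}]$, the intervals are nested.

For $x<y\leq b$ we have $e(x)-e(y)=l_{\pm}(y)Z(y)-l_{\pm}(x)Z(x)$. The monotonicity of $l_{\pm}$ therefore gives
\begin{equation}\label{chord}
\kappa-\frac{e(y)-e(x)}{Z(y)-Z(x)}\in J(y).
\end{equation}
By \eqref{xi}, both $\widetilde{v}_{\kappa}$ and $v_{\xi(a,b)}$ increase by $b-a-c$ between $a$ and $b$. So the left-hand side of \eqref{chord} equals $\xi(a,b)$ when $(x,y)=(a,b)$. Next, letting $x\uparrow y$ in \eqref{chord} gives
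$$G(y)-\frac{1-\widetilde{u}_{\kappa}(y)}{qW(y)}\in J(y),\quad 0<y\leq b.$$
Take $y=b$, and take $y=a$ if $a>0$. If $a=0$, then $\widetilde{u}_{\kappa}\leq1$ on $[0,b]$, so $G(y)\geq\min J(0)$, and we let $y\downarrow0$.
\qed
\end{proof}

Put
$$r=\xi^{*}-\xi(a,b)\geq0,\qquad Q=G-\xi^{*},\qquad m=Z(b\wedge z_{2}).$$
Lemma \ref{lem:nested} yields the following first-order estimates.

\begin{prop}\label{prop:first}
We have $0\leq V-V_{a}^{b}\leq2\eta$ on $[0,\infty)$. Moreover,
\begin{equation}\label{foc}
r\leq\frac{2\eta}{m},\qquad|Q(b)|\leq\frac{2\eta}{m},\qquad|Q(a)|\leq\frac{2\eta}{Z(a\wedge z_{2})}\ \text{ if }a\neq z_{1}.
\end{equation}
\end{prop}

\begin{proof}\quad
Let $C=\phi(\mu-\widetilde{\mu})/q$. Since $\xi(a,b)\in J(x)$ for all $x\leq b$, formula \eqref{value} gives $|V_{a}^{b}-\widetilde{V}-C|\leq\eta$ on $[0,\infty)$. Thus $V\geq\widetilde{V}+C-\eta$. Exchanging the two models, we get $|V-\widetilde{V}-C|\leq\eta$. This proves the first claim, and it also shows that $\xi^{*}\in J(b\wedge z_{2})$.

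By nesting, $\xi^{*}$, $\xi(a,b)$ and $G(b)$ all lie in $J(b\wedge z_{2})$. If $a>0$, then $\xi^{*}$ and $G(a)$ lie in $J(a\wedge z_{2})$. If $a=0<z_{1}$, then $\min J(0)\leq G(0)<\xi^{*}\leq\max J(0)$. These facts give \eqref{foc}.
\qed
\end{proof}

We now use the fixed cost. The function $1-u$ is concave in $Z$ and encloses the area $c$, so it cannot cross zero slowly. The next lemma makes this quantitative.

\begin{lem}\label{lem:curv}
Suppose that $\delta:=Lm\eta/c\leq1/24$. Then $b>z_{1}$, $Z(b)\leq2Z(z_{2})$, and $r\leq48L\eta^{2}/c$.
\end{lem}

\begin{proof}\quad
In this proof we regard $Q$, $w=qW$ and $f=1-u=wQ$ as functions of $\zeta=Z(x)$. Write
$$\alpha=Z(a),\quad\beta=Z(b),\quad\zeta_{i}=Z(z_{i}),\quad\ell=\zeta_{2}-\zeta_{1},$$
so that $m=\beta\wedge\zeta_{2}$. By Lemma \ref{lem:shape}, $f$ is concave, $Q$ is quasi-concave, and $w(\zeta)/\zeta$ is non-decreasing. The function $Q$ is positive on $(\zeta_{1},\zeta_{2})$ and negative outside $[\zeta_{1},\zeta_{2}]$. By \eqref{gap},
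\begin{equation}\label{areas}
\int_{\zeta_{1}}^{\zeta_{2}}Q\,\dd\zeta=c,\qquad\int_{\alpha}^{\beta}Q\,\dd\zeta=c-r(\beta-\alpha).
\end{equation}
Note that $\eta\leq c/24$, because $L,m\geq1$.

\emph{Step 1: the upper threshold.} If $\beta\geq\zeta_{2}$, then $\int_{1}^{m}Q^{+}\dd\zeta=c$. If $\beta<\zeta_{2}$, this integral is at least $c-2\eta$ by \eqref{foc} and \eqref{areas}. In both cases $\beta>\zeta_{1}$ and $\int_{\zeta_{1}}^{m}Q\,\dd\zeta\geq c/2$.

We have $|\xi^{*}|w=\phi\zeta-u$. Hence $|\xi^{*}|w(\beta)\leq\phi\beta$, and $|\xi^{*}|w(\zeta)\geq\phi\zeta-1$ on $[\zeta_{1},\zeta_{2}]$. It follows that
$$
\int_{\zeta_{1}}^{m}\frac{w(\beta)}{w(\zeta)}\dd\zeta\leq\beta\ln\frac{\phi m-1}{\phi-1}\leq\beta\ln(\omega m)\leq\beta Lm.
$$
Suppose that $\beta\neq\zeta_{2}$. Since $f$ is concave and $f(\zeta_{2})=0$, the ratio $f(\zeta)/(\zeta_{2}-\zeta)$ is non-decreasing. So $f\leq\ell|f(\beta)|/|\beta-\zeta_{2}|$ on $[\zeta_{1},m]$. Dividing by $w$, integrating and using \eqref{foc}, we obtain
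$$
\frac{c}{2}\leq\frac{\ell\,|Q(\beta)|}{|\beta-\zeta_{2}|}\,\beta Lm\leq\frac{2L\eta\beta\ell}{|\beta-\zeta_{2}|}.
$$
Thus $|\beta-\zeta_{2}|\leq4\delta\ell\beta/m$. If $\beta>\zeta_{2}$, then $\ell\leq m$, so $\beta-\zeta_{2}\leq\beta/6$. In all cases, therefore,
\begin{equation}\label{right}
\beta\leq2m,\qquad|\beta-\zeta_{2}|\leq8\delta\ell.
\end{equation}

\emph{Step 2: the lower threshold.} By \eqref{foc}, \eqref{areas} and \eqref{right}, $\int_{\alpha}^{\beta}Q\,\dd\zeta\geq c-4\eta$. Hence $\alpha<\zeta_{2}$, and the interval $I=[\alpha\vee\zeta_{1},m]$ satisfies $\int_{I}Q\,\dd\zeta\geq c/2$.

Suppose that $\alpha\neq\zeta_{1}$. We have $f(\zeta_{1})\geq0$, with equality if $\alpha<\zeta_{1}$. Concavity gives $f(\zeta)\leq(\zeta-\zeta_{1})|f(\alpha)|/|\alpha-\zeta_{1}|$ on $I$. Also $w(\zeta)\geq\zeta w(\alpha)/\alpha>0$ on $I$. Therefore
$$Q(\zeta)\leq\frac{\alpha|Q(\alpha)|}{|\alpha-\zeta_{1}|}\leq\frac{2\eta}{|\alpha-\zeta_{1}|},\quad\zeta\in I.$$
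The length of $I$ is at most $\ell$, so integration yields
\begin{equation}\label{left}
|\alpha-\zeta_{1}|\leq4\eta\ell/c\leq4\delta\ell.
\end{equation}

\emph{Step 3: the loss.} The length of $I$ is also less than $m$. So $Q(\zeta_{0})\geq c/(2m)>2\eta$ for some $\zeta_{0}\in I$. We claim that $|Q|\leq|Q(\alpha)|$ between $\alpha$ and $\zeta_{1}$. If $\alpha<\zeta<\zeta_{1}$, quasi-concavity gives $0>Q(\zeta)\geq Q(\alpha)\wedge Q(\zeta_{0})=Q(\alpha)$. If $\zeta_{1}<\zeta<\alpha$, it gives $Q(\alpha)\geq Q(\zeta)\wedge Q(\zeta_{0})$, and $Q(\alpha)\leq2\eta$ then forces $0<Q(\zeta)\leq Q(\alpha)$. In the same way $|Q|\leq|Q(\beta)|$ between $\beta$ and $\zeta_{2}$. Now \eqref{foc}--\eqref{left} give
$$
r(\beta-\alpha)=\int_{\zeta_{1}}^{\alpha}Q\,\dd\zeta+\int_{\beta}^{\zeta_{2}}Q\,\dd\zeta
\leq2\eta\cdot\frac{4\eta\ell}{c}+\frac{2\eta}{m}\cdot8\delta\ell\leq\frac{24L\eta^{2}\ell}{c}.
$$
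Finally, $\beta-\alpha\geq(1-12\delta)\ell\geq\ell/2$ by \eqref{right} and \eqref{left}.
\qed
\end{proof}

We arrive at the main result of this section. Its bound at $x=0$ involves the two processes only through their distance.

\begin{thm}\label{thm:stab}
Let $X,\widetilde{X}\in\mathcal{L}$ have the same Gaussian coefficient, and put $\eta=(\phi+1)\dist(X,\widetilde{X})/q$. Then, for all $x\geq0$,
$$
0\leq V(x)-V_{\widetilde{z}_{1}}^{\widetilde{z}_{2}}(x)\leq\min\Big\{2\eta,\ 96L\,Z(x\wedge z_{2})\,\frac{\eta^{2}}{c}\Big\}.
$$
\end{thm}

\begin{proof}\quad
The bound $2\eta$ is in Proposition \ref{prop:first}. Suppose first that $Lm\eta/c>1/24$. For $x\leq b\wedge z_{2}$ the loss is $rZ(x)\leq2\eta Z(x)/m$. For larger $x$ it is at most $2\eta\leq2\eta Z(x\wedge z_{2})/m$. Since $1/m<24L\eta/c$, the claim follows.

Otherwise Lemma \ref{lem:curv} applies. Since $u>1$ beyond $z_{2}$, we have $V\leq v_{\xi^{*}}+\phi\mu/q$ on $[0,\infty)$. So the loss is at most $rZ(x)$ for $x\leq b$. For $x>b>z_{1}$ we have $V'(x)\leq1$, so the loss does not increase beyond $b$. Hence it is at most $rZ(x\wedge b)\leq2rZ(x\wedge z_{2})$ for all $x$.
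\qed
\end{proof}

\section{Characterization of the minimax regret}\label{sec:4}

We begin with the upper bound. The record determines $\sigma$ through its quadratic variation. Let $\widehat{X}$ be the L\'{e}vy process with this $\sigma$ and with
$$
\widehat{\mu}=\frac{X^{\circ}(T)}{T},\qquad\widehat{\upsilon}(\cdot)=\frac{1}{T}\,\#\{t\leq T;\ X^{\circ}(t-)-X^{\circ}(t)\in\cdot\,\}\quad\text{on }(0,\infty).
$$
Almost surely $\widehat{X}\in\mathcal{L}$. Indeed, if $X$ has unbounded variation then so does $\widehat{X}$, and otherwise the two have the same positive premium rate. The \emph{plug-in rule} $\widehat{\pi}$ uses the optimal pair of $\widehat{X}$.

\begin{prop}\label{prop:plug}
For $X\in\mathcal{L}_{s}$, $T>0$ and $x\geq0$,
$$
\mathcal{R}_{T}(\widehat{\pi},X;x)\leq\min\Big\{4(\phi+1)\frac{s}{q\sqrt{T}},\ 384L(\phi+1)^{2}Z(x\wedge z_{2})\frac{s^{2}}{q^{2}cT}\Big\}.
$$
\end{prop}

\begin{proof}\quad
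Let $\overline{N}=T(\widehat{\upsilon}-\upsilon)$, a compensated Poisson random measure on $(0,\infty)$, and let $\sigma B$ be the Brownian part of $X^{\circ}$. Then
$$M(t)=\sigma B(T)-\int_{(0,t]}z\,\overline{N}(\dd z),\quad t\geq0,$$
is a martingale in $t$, with $M(\infty)=T(\widehat{\mu}-\mu)$ and $\Ex M(\infty)^{2}\leq s^{2}T$. Since $z\wedge y=\int_{y}^{\infty}z\mathbf{1}_{\{z\leq t\}}yt^{-2}\dd t$, we have
$$
T\big(\widehat{\Lambda}(y)-\Lambda(y)\big)=\sigma B(T)-\int_{(0,\infty)}(z\wedge y)\,\overline{N}(\dd z)=\int_{y}^{\infty}M(t)\,\frac{y}{t^{2}}\,\dd t.
$$
The outer expressions are continuous in $y$, so almost surely they agree for all $y>0$. Hence $T\dist(X,\widehat{X})\leq\sup_{t}|M(t)|$. Doob's inequality gives $\Ex\dist(X,\widehat{X})^{2}\leq4s^{2}/T$, and Theorem \ref{thm:stab} completes the proof.
\qed
\end{proof}

For the lower bounds we use claims of a single size. Let
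\begin{equation}\label{CL}
X(t)=pt-d\,N(t),
\end{equation}
where $p,d>0$ and $N$ is a Poisson process of rate $\lambda$. Put
$$
\gamma=\frac{q+\lambda}{p},\qquad\vartheta=q-(\phi-1)\lambda,\qquad P_{\gamma}(z)=\int_{0}^{z}\!\!\int_{0}^{y}\ee^{-\gamma t}\dd t\,\dd y.
$$
Below the level $d$, the number $\vartheta$ is the net cost of holding a unit of reserve: the interest forgone, less the expected saving on injections. When $\vartheta$ is small, a small error in $\lambda$ is a large relative error in $\vartheta$.

The function $P_{\gamma}(z)$ decreases in $\gamma$ and equals $z^{2}P_{\gamma z}(1)$. So $P_{\gamma}(z)/z^{2}$ is non-increasing in $z$ and at most $1/2$. Expanding $1/(\psi(\theta)-q)$ in powers of $\ee^{-\theta d}$ shows that $W(x)=\ee^{\gamma x}/p$ on $[0,d]$. Consequently, for every $\kappa$,
\begin{equation}\label{uexp}
u_{\kappa}(x)=\frac{\phi\lambda}{q+\lambda}+\mathrm{const}\cdot\ee^{\gamma x},\quad0\leq x\leq d.
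\end{equation}
Extend $V$ by $V(x)=V(0)+\phi x$ for $x<0$, and set
$$g(y)=(q+\lambda)V(y)-pV'(y)-\lambda V(y-d),\quad y\geq0.$$

\begin{lem}\label{lem:explicit}
In the model \eqref{CL}, suppose that $\vartheta>0$ and $\vartheta P_{\gamma}(b)=cp$ for some $b\in(0,d]$. Then $(z_{1},z_{2})=(0,b)$ and, for $y\geq0$,
$$1-V'(y)=\frac{\vartheta}{p}P_{\gamma}'\big((b-y)^{+}\big),\qquad g(y)\geq\vartheta(y-b)^{+}.$$
\end{lem}

\begin{proof}\quad
Take $\kappa=G(b)$. By \eqref{uexp}, $1-u_{\kappa}(y)=(\vartheta/p)P_{\gamma}'(b-y)$ on $[0,b]$. This function is positive on $[0,b)$ and has integral $c$. By Lemma \ref{lem:shape}(ii), $1-u_{\kappa}$ is negative beyond $b$. So $\Gamma(\kappa)=c$, and Proposition \ref{prop:opt} gives the claims on $(z_{1},z_{2})$ and $V'$.

The function $g$ is absolutely continuous. From $V(0)=\kappa+\phi(p-\lambda d)/q$ and $V'(0+)=\phi+\kappa q/p$ we get $g(0)=0$. By \eqref{uexp}, $g'=0$ on $(0,b)$. For almost every $y>b$ we have $g'(y)=q+\lambda-\lambda V'(y-d)\geq\vartheta$.
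\qed
\end{proof}

Under the assumptions of Lemma \ref{lem:explicit}, attach to each controlled path a measure $S$ on the time axis. It is the sum of three non-negative parts:
\begin{enumerate}[(a)]
\item the measure $g(U(t))\dd t$;
\item a mass $c-\int_{y'}^{y}(1-V'(z))\dd z$ at each dividend that lowers the reserve from $y$ to $y'$;
\item a mass $\int_{y}^{y'}(\phi-V'(z))\dd z$ at each lump injection that raises the reserve from $y$ to $y'$, and the measure $(\phi-V'(U(t)))\dd R_{c}(t)$, where $R_{c}$ is the continuous part of $R$.
\end{enumerate}
These are the terms discarded in the usual verification argument. Keeping them gives a lower bound for the loss of an arbitrary strategy.

\begin{lem}\label{lem:slack}
Under the assumptions of Lemma \ref{lem:explicit}, every admissible strategy satisfies
$$V(0)-V_{(D,R)}(0)\geq\Ex_{0}\int_{[0,\infty)}\ee^{-qt}S(\dd t).$$
\end{lem}

\begin{proof}\quad
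We may assume that the value is finite. Let $Y(t)$ be the discounted net payoff collected during $[0,t]$. The change of variables formula for paths of bounded variation gives
$$
\ee^{-qt}V(U(t+))+Y(t)+\int_{[0,t]}\ee^{-qr}S(\dd r)=V(0)+M(t),
$$
where $M(t)=\int_{0}^{t}\ee^{-qr}[V(U(r-)-d)-V(U(r-))](\dd N(r)-\lambda\dd r)$. The integrand is bounded, so $M$ is a martingale. Take expectations, use $V(U(t+))\geq V(0)$, and let $t\to\infty$.
\qed
\end{proof}

The next result constructs two models that no single strategy can serve well.

\begin{prop}\label{prop:two}
Let $0<\lambda_{0}<\lambda_{1}<q/(\phi-1)$, $\vartheta_{i}=q-(\phi-1)\lambda_{i}$ and $d>0$. Suppose that
\begin{equation}\label{design}
\vartheta_{1}d=3\omega qA,\qquad\vartheta_{0}=(1+h)\vartheta_{1},\qquad\text{where }A\geq c\text{ and }h\leq1/2.
\end{equation}
Then there is $p>0$ such that the processes $X_{0},X_{1}$ of the form \eqref{CL}, with rates $\lambda_{0},\lambda_{1}$, have the following property. For every strategy admissible for both, the two losses $V(0)-V_{(D,R)}(0)$ add up to at least $Ah^{2}/567$. Moreover,
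\begin{equation}\label{dist01}
\dist(X_{0},X_{1})=(\lambda_{1}-\lambda_{0})d=\frac{3\omega qAh}{\phi-1}.
\end{equation}
\end{prop}

\begin{proof}\quad
In the model \eqref{CL} we have $\Lambda(y)=p-\lambda(d\wedge y)$, which gives \eqref{dist01}. Below, the subscript $i$ refers to $X_{i}$. Note that $q+\lambda_{i}<\omega q$.

\emph{Step 1: the optimal pairs.} Write $p=d/\tau$. The equation $\vartheta_{1}P_{\gamma_{1}}(d)=cp$ becomes
$$3\omega q\tau\,P_{(q+\lambda_{1})\tau}(1)=c/A.$$
The left-hand side vanishes at $\tau=0$. It exceeds $c/A$ when $\omega q\tau=c/A$, because $P_{1}(1)=1/\ee>1/3$. We fix a solution with
\begin{equation}\label{tau}
0<\omega q\tau<c/A\leq1.
\end{equation}
By Lemma \ref{lem:explicit}, the optimal pair of $X_{1}$ is $(0,d)$. Define $b_{0}$ by $\vartheta_{0}P_{\gamma_{0}}(b_{0})=cp$. Since $\gamma_{0}<\gamma_{1}$, we have $(1+h)P_{\gamma_{0}}(b_{0})\leq P_{\gamma_{0}}(d)$. Hence $b_{0}<d$, the optimal pair of $X_{0}$ is $(0,b_{0})$, and
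$$b_{0}/d\leq(1+h)^{-1/2}\leq1-h/3.$$
Put $\Delta=hd/9$, $y_{1}=d-2\Delta$ and $y_{2}=d-\Delta$. Then $y_{1}\geq b_{0}+\Delta$.

\emph{Step 2: one time window.} Until the first claim, a given strategy follows a deterministic path, which is the same in both models. Let $S_{0}$ and $S_{1}$ be the measures attached to this claim-free path. We claim that each window $I_{j}=[2(j-1)\tau,2j\tau)$, $j\geq1$, satisfies
\begin{equation}\label{window}
S_{0}(I_{j})+S_{1}(I_{j})\geq c(\Delta/d)^{2}.
\end{equation}
Suppose that during $I_{j}$ a dividend is paid from a level at most $y_{2}$. Since $\int_{0}^{d}(1-V_{1}'(z))\dd z=c$, its mass under $S_{1}$ is at least
$$\int_{y_{2}}^{d}(1-V_{1}'(z))\dd z=\frac{\vartheta_{1}}{p}P_{\gamma_{1}}(\Delta)\geq c(\Delta/d)^{2}.$$

Now suppose that there is no such dividend. By Lemma \ref{lem:explicit}, $g_{0}\geq\vartheta_{0}\Delta$ on $[y_{1},\infty)$. If $U\geq y_{1}$ throughout the first half of $I_{j}$, then $S_{0}(I_{j})\geq\vartheta_{0}\Delta\tau\geq\vartheta_{0}\Delta^{2}/p$. Otherwise $U<y_{1}$ at some time in the first half. From then on $U$ increases until it passes $y_{2}$, which takes a time at most $y_{2}/p<\tau$. So $U$ crosses $[y_{1},y_{2}]$ within $I_{j}$. Let $\iota$ be the length of the part of this interval covered by injections. Premiums cover the rest, in a time $(\Delta-\iota)/p$. Since $V_{0}'\leq1$ on $[0,\infty)$,
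$$
S_{0}(I_{j})\geq\vartheta_{0}\Delta\frac{\Delta-\iota}{p}+(\phi-1)\iota\geq\frac{\vartheta_{0}\Delta^{2}}{p}.
$$
The last step uses $\vartheta_{0}\Delta/p\leq q\tau<1/\omega<\phi-1$. Finally, $\vartheta_{0}d^{2}/p\geq2\vartheta_{1}P_{\gamma_{1}}(d)/p=2c$. This proves \eqref{window}.

\emph{Step 3: summation.} In model $i$, no claim occurs up to time $t$ with probability $\ee^{-\lambda_{i}t}$. By Lemma \ref{lem:slack}, the loss in model $i$ is therefore at least $\int\ee^{-\omega qt}S_{i}(\dd t)$. We have $\ee^{2t}-1\leq7t$ on $[0,1]$. So \eqref{tau} and \eqref{window} show that the two losses add up to at least
$$
\frac{ch^{2}}{81}\sum_{j\geq1}\ee^{-2j\omega q\tau}=\frac{ch^{2}}{81(\ee^{2\omega q\tau}-1)}\geq\frac{Ah^{2}}{567}.
$$
\qed
\end{proof}

Our first conclusion is that Theorem \ref{thm:stab} has the right order at $x=0$ for all $\varepsilon$ and $c$. Neither a robust choice of thresholds nor any other strategy improves it.

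\begin{thm}\label{thm:robust}
For all $q,c,\varepsilon>0$ and $\phi>1$ there are Cram\'{e}r--Lundberg processes $X_{0},X_{1}$ with $\dist(X_{0},X_{1})\leq\varepsilon$ such that, for every strategy admissible for both, the two losses at zero initial reserve add up to at least
$$\frac{1}{5103\,\omega^{4}}\min\Big\{\frac{\varepsilon}{q},\frac{\varepsilon^{2}}{q^{2}c}\Big\}.$$
In particular, the optimal pair of either process loses at least this amount in the other.
\end{thm}

\begin{proof}\quad
Apply Proposition \ref{prop:two} with
$$
A=c\vee\frac{\varepsilon}{q},\quad h=\frac{\varepsilon}{3\omega^{2}qA},\quad\lambda_{1}=\frac{q}{2(\phi-1)},\quad\lambda_{0}=(1-h)\lambda_{1},\quad d=6\omega A.
$$
Then \eqref{design} holds, and the distance \eqref{dist01} equals $\varepsilon/\phi$.
\qed
\end{proof}

The second conclusion is that the plug-in rule attains the minimax order simultaneously in $T$, $c$, $q$ and $s$.

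\begin{thm}\label{thm:minimax}
Let $q,c,s>0$, $\phi>1$ and $T\geq\max\{1/q,c^{2}/s^{2}\}$. Then
$$
10^{-6}\omega^{-6}\,\rho\leq\mathcal{R}_{T}^{*}(s)\leq384L(\phi+1)^{2}\rho,\qquad\text{where }\rho=\min\Big\{\frac{s}{q\sqrt{T}},\frac{s^{2}}{q^{2}cT}\Big\}.
$$
\end{thm}

\begin{proof}\quad
The upper bound is Proposition \ref{prop:plug}. For the lower bound, put
$$e_{T}=\frac{s}{q\sqrt{T}},\qquad A=c\vee e_{T},\qquad h=\frac{e_{T}}{18\omega^{3}A}.$$
Then $\rho=e_{T}^{2}/A$, and the assumption on $T$ gives $A\leq s\sqrt{T}$. The function $\lambda\mapsto(q-(\phi-1)\lambda)s/\sqrt{\lambda}$ decreases from $\infty$ to $0$ on $(0,q/(\phi-1))$. Let $\lambda_{1}$ be the point where it equals $3\omega qA$. Put $d=s/\sqrt{\lambda_{1}}$, and define $\lambda_{0}$ by $\vartheta_{0}=(1+h)\vartheta_{1}$. Then
\begin{equation}\label{sep}
\lambda_{1}-\lambda_{0}=\frac{3\omega qAh}{(\phi-1)d}=\frac{1}{6\omega\phi}\sqrt{\frac{\lambda_{1}}{T}}.
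\end{equation}
We check that $\lambda_{0}>0$, that is, $\lambda_{1}T>(6\omega\phi)^{-2}$. If $\vartheta_{1}\leq q/2$, then $\lambda_{1}T\geq qT/(2(\phi-1))>1/(2\phi)$. If $\vartheta_{1}>q/2$, then $d<6\omega A\leq6\omega s\sqrt{T}$, and $\lambda_{1}T=s^{2}T/d^{2}>(6\omega)^{-2}$.

Thus Proposition \ref{prop:two} applies. Its two processes lie in $\mathcal{L}_{s}$, since $\lambda_{i}d^{2}\leq s^{2}$. Let $\mathbb{P}_{0}$ and $\mathbb{P}_{1}$ be the two laws of the record and the randomization. They are equivalent. By \eqref{sep}, their Kullback--Leibler divergence is
$$
T\Big(\lambda_{0}\ln\frac{\lambda_{0}}{\lambda_{1}}+\lambda_{1}-\lambda_{0}\Big)\leq\frac{T(\lambda_{1}-\lambda_{0})^{2}}{\lambda_{1}}\leq\frac{1}{36}.
$$
By Pinsker's inequality, the measure $\mathbb{P}_{0}\wedge\mathbb{P}_{1}$ has mass at least $1/2$. Integrating the bound of Proposition \ref{prop:two} against it, we obtain for every learning rule
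$$
\mathcal{R}_{T}(\pi,X_{0};0)+\mathcal{R}_{T}(\pi,X_{1};0)\geq\frac{Ah^{2}}{1134}=\frac{\rho}{367416\,\omega^{6}}.
$$
The larger of the two regrets is at least half of this.
\qed
\end{proof}

\begin{rem}
The rate changes from $T^{-1/2}$ to $T^{-1}$ at $T=s^{2}/(qc)^{2}$. From that point on $A=c$, so the process $X_{1}$ in the proof no longer depends on $T$. By \eqref{tau}, $X_{0}$ and $X_{1}$ have positive safety loading, so imposing that condition would not improve the rate. We have not optimized the constants, and our upper and lower bounds do not match in their dependence on $\phi$.
\end{rem}

\section{Two examples}\label{sec:5}

The weight $Z(x\wedge z_{2})$ in Theorem \ref{thm:stab} is bounded for each process, but not over $\mathcal{L}$. The first example shows that it cannot be replaced by any smaller power of itself.

\begin{prop}\label{ex:weight}
Fix $q,c>0$ and $\phi>1$. There are $K>0$ and a sequence of pairs $(X,\widetilde{X})$ of distinct Cram\'{e}r--Lundberg processes along which $Z(z_{2})\to\infty$ and
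$$
V(x)-V_{\widetilde{z}_{1}}^{\widetilde{z}_{2}}(x)\geq K\,\frac{Z(z_{2})}{\ln^{2}Z(z_{2})}\,\frac{\eta^{2}}{c},\quad x\geq z_{2}\vee\widetilde{z}_{2}.
$$
\end{prop}

\begin{proof}\quad
Let $d\to\infty$ and put $\chi=4\ee^{1-d}$. Take both processes of the form \eqref{CL}, with rates given by
$$\frac{\phi\lambda}{q+\lambda}=1+\chi,\qquad\frac{\phi\widetilde{\lambda}}{q+\widetilde{\lambda}}=1,$$
and with the common premium rate $p=q+\lambda$. Then $\gamma=1$, $q/p\leq\Phi\leq1$, and $\eta=O(\chi d)$.

For $\kappa_{0}=\widetilde{G}(0)$, formula \eqref{uexp} gives $\widetilde{u}_{\kappa_{0}}=1$ on $[0,d]$. By Lemma \ref{lem:shape}(ii), $\widetilde{\Gamma}(\kappa_{0})=0$. So $\widetilde{\xi}^{*}<\widetilde{G}(0)$, and hence $\widetilde{z}_{1}=0$.

In the true model, $u(x)=1+\chi-C\ee^{x}$ on $[0,d]$ for some $C$. Since $u(d)\geq0$, we have $C\leq2\ee^{-d}$ for large $d$. Thus $u\geq1+\chi/2$ on $[0,1]$, and so $z_{1}\geq1$. As $u$ is monotone on $[0,d]$, we also have $z_{2}\geq d$. For $x\geq z_{2}\vee\widetilde{z}_{2}$,
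$$
V(x)\geq x-1-c+V(1)\geq x-c+V(0)+\frac{\chi}{2}\geq V_{0}^{\widetilde{z}_{2}}(x)+\frac{\chi}{2}.
$$
The loss is therefore at least a constant times $(\ee^{d}/d^{2})\eta^{2}$. It remains to show that $Z(z_{2})$ has the exact order $\ee^{d}$.

First, $Z(z_{2})\geq Z(d)\geq q\ee^{d}/p$. Next, from a level $x\geq d$ at least two claims are needed to pass below $0$. So \eqref{urep}, \eqref{logconc} and $u(z_{2})=1$ give
$$u(x)\leq\phi\Big(\frac{\lambda}{q+\lambda}\Big)^{2}+\ee^{-\Phi(z_{2}-x)},\quad d\leq x\leq z_{2}.$$
Hence $c\geq\int_{d}^{z_{2}}(1-u(x))\dd x\geq\big(1-(1+\chi)^{2}/\phi\big)(z_{2}-d)-p/q$. This gives $z_{2}\leq d+O(1)$, and so $Z(z_{2})\leq\ee^{z_{2}}=O(\ee^{d})$.
\qed
\end{proof}

The control problem and the regret make sense for every L\'{e}vy process with finite mean. With upward jumps, two different payment sizes can be exactly tied. The second example shows that the fixed cost then no longer gives the fast rate.

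\begin{prop}\label{ex:up}
Fix $q,c>0$ and $\phi>1$. Let $h=1/(4\sqrt{qT})$, and let $X_{\pm}=2cN_{\pm}$, where $N_{\pm}$ is a Poisson process of rate $q(1\pm h)$. There is $K>0$ such that, for all large $T$ and every learning rule $\pi$,
$$\mathcal{R}_{T}(\pi,X_{-};0)+\mathcal{R}_{T}(\pi,X_{+};0)\geq K/\sqrt{T}.$$
\end{prop}

\begin{proof}\quad
Consider upward jumps of size $d=2c$ at rate $\lambda$, and put $\theta=\lambda/(q+\lambda)$. Paying out everything at every $j$-th jump, with the best $j$, earns
$$F_{0}=\max_{j\geq1}\frac{\theta^{j}(jd-c)}{1-\theta^{j}}\leq V(0).$$
Let $l(y)=y-c+F_{0}$, $F(y)=\max_{j\geq0}\theta^{j}l(y+jd)$ and $z=c+\lambda d/q-F_{0}$. Then $F(0)=F_{0}$, the function $F$ is non-decreasing and $1$-Lipschitz, and
$$\theta l(y+d)-l(y)=(1-\theta)(z-y).$$
In particular $F(y)=l(y)$ for $y\geq z$. The proof of Lemma \ref{lem:slack}, with $F$ in place of $V$, bounds the loss of any strategy from below by the expected discounted sum of three terms:
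\begin{enumerate}[(a)]
\item $(q+\lambda)F(y)-\lambda F(y+d)\geq q(y-z)^{+}$ per unit of time spent at level $y$;
\item at least $F(y)-l(y)\geq(1-\theta)(z-y)^{+}$ for each dividend paid from level $y$;
\item at least $\phi-1$ per unit of capital injected.
\end{enumerate}

A direct computation gives $z=\min_{j\geq1}z^{(j)}$, where
$$z^{(j)}=\frac{c}{1-\theta^{j}}+d\,\frac{\sum_{i=0}^{j-1}i\theta^{i}}{\sum_{i=0}^{j-1}\theta^{i}}.$$
At $\theta=1/2$, both $z^{(1)}$ and $z^{(2)}$ equal $d$ and have positive derivatives in $\theta$. The last fraction is non-decreasing in $j$ and $\theta$, so $z^{(j)}\geq15c/7>d$ for $j\geq3$ and $\theta\geq1/2$. Hence there is $K_{1}>0$ such that $z_{-}\leq d-2K_{1}h$ and $z_{+}\geq d+2K_{1}h$ for small $h$.

Fix a strategy and a path that has one jump in $(0,1/q)$ and no other jump up to time $2/q$. If at least $K_{1}h$ is injected by time $2/q$, then (c) contributes at least $(\phi-1)K_{1}h$ in both models. Otherwise $U\leq d+K_{1}h$ up to that time. In that case any dividend contributes at least $(1-\theta_{+})K_{1}h$ through (b) in the model $X_{+}$. If there is no dividend, then $U\geq d$ on $[1/q,2/q]$, and (a) contributes at least $2K_{1}h$ in the model $X_{-}$.

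All these contributions are discounted by a factor at least $\ee^{-2}$. Parametrized by the jump time, the paths in question have density $\lambda_{\pm}\ee^{-2\lambda_{\pm}/q}$, which is bounded below in both models. So the two losses of any strategy add up to at least a constant times $h$. The Kullback--Leibler divergence between the two laws of the record is at most $4qTh^{2}=1/4$, and we conclude as in Theorem \ref{thm:minimax}.
\qed
\end{proof}

The processes $X_{\pm}$ have variance at most $8qc^{2}$ for large $T$. Hence the upper bound of Theorem \ref{thm:minimax} does not extend to all L\'{e}vy processes with a given variance bound, whatever learning rule is used.

\begin{thebibliography}{99}

\bibitem{APP07} Avram, F., Palmowski, Z., Pistorius, M.R.: On the optimal dividend problem for a spectrally negative L\'{e}vy process. Ann. Appl. Probab. 17, 156--180 (2007)

\bibitem{WWW18} Wang, W., Wang, Y., Wu, X.: Dividend and capital injection optimization with transaction cost for spectrally negative L\'{e}vy risk processes. arXiv:1807.11171 (2018). Journal version, with P. Chen: J. Optim. Theory Appl. 194, 924--965 (2022). Numbering refers to the preprint

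\bibitem{JMP19} Junca, M., Moreno-Franco, H., P\'{e}rez, J.L.: Optimal bail-out dividends problem with transaction cost and capital injection constraint. arXiv:1808.02182 (2018); Risks 7, 13 (2019). Numbering refers to the preprint

\bibitem{GSS08} Gerber, H.U., Shiu, E.S.W., Smith, N.: Methods for estimating the optimal dividend barrier and the probability of ruin. Insur. Math. Econ. 42, 243--254 (2008)

\bibitem{SS23} Shimizu, Y., Shiraishi, H.: Semiparametric estimation of optimal dividend barrier for spectrally negative L\'{e}vy process. In: Research Papers in Statistical Inference for Time Series and Related Models. Springer, Singapore (2023)

\bibitem{CS23} Christensen, S., Strauch, C.: Nonparametric learning for impulse control problems---exploration vs.\ exploitation. Ann. Appl. Probab. 33 (2023)

\bibitem{CST24} Christensen, S., Strauch, C., Trottner, L.: Learning to reflect: a unifying approach for data-driven stochastic control strategies. Bernoulli 30 (2024)

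\bibitem{CDS23} Christensen, S., Dexheimer, N., Strauch, C.: Data-driven optimal stopping: a pure exploration analysis. arXiv:2312.05880 (2023)

\bibitem{CM24} Chen, Z., Ma, W.: Survey of data-driven newsvendor: unified analysis and spectrum of achievable regrets. arXiv:2409.03505 (2024)

\bibitem{Z92} Zheng, Y.-S.: On properties of stochastic inventory systems. Manag. Sci. 38, 87--103 (1992)

\bibitem{KL10} Kyprianou, A.E., Loeffen, R.L.: Refracted L\'{e}vy processes. Ann. Inst. Henri Poincar\'{e} Probab. Stat. 46, 24--44 (2010)

\bibitem{T09} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)

\bibitem{K14} Kyprianou, A.E.: Fluctuations of L\'{e}vy Processes with Applications, 2nd edn. Springer, Heidelberg (2014)

\end{thebibliography}

\end{document}
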